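\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}

\title[Uniform normal approximation after a deterministic trial]{On the best uniform normal approximation in total variation after a deterministic group sequential trial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider a group sequential trial with normal outcomes of known variance, in which each of $L$ interim decisions is a non-randomized function of the current sample mean. Suppose that the interim analyses use at most a fixed fraction $\tau<1$ of the maximal sample, and that the probability of early stopping, as a function of the mean, has infimum $0$ and supremum above $1/2$. We prove that the smallest attainable total variation distance, uniformly in the mean, between the standardized sample mean and the standard normal law has exact order $1/\log L$. The lower bound holds for arbitrary Borel stopping sets. The order is attained with a single stopping set on the Pocock scale, whereas for one-sided boundaries the distance stays bounded away from zero.
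\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $\sigma>0$ be known, and let $X_1,X_2,\ldots$ be independent with law $N(\mu,\sigma^2)$ under $\PP_\mu$. Write $K_m=X_1+\cdots+X_m$ and $\widehat\mu_m=K_m/m$. By a \emph{deterministic trial} we mean
\begin{itemize}
\item[-] a number $L\geq1$ of interim analyses,
\item[-] sample sizes $0<m_1<\cdots<m_L<m_{L+1}=M$,
\item[-] Borel stopping sets $A_1,\ldots,A_L\subset\R$.
\end{itemize}
Its length $N$ is the first $m_i$, $i\leq L$, with $\widehat\mu_{m_i}\in A_i$, and $N=M$ if there is none. To such a trial we attach
\[
Z=\frac{\sqrt N}{\sigma}(\widehat\mu_N-\mu),\qquad p(\mu)=\PP_\mu[N<M],\qquad D=\sup_{\mu\in\R}\,\sup_B\big|\PP_\mu[Z\in B]-\nu(B)\big|,
\]
where $\nu=N(0,1)$ and $B$ runs over the Borel sets. Thus $D$ is the total variation distance of $Z$ from normality at the least favourable mean. For $0<\tau<1$, let $\mathcal C(L,\tau)$ be the class of deterministic trials with $L$ interim analyses such that
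\begin{equation}\label{eq:class}
m_L\leq\tau M,\qquad \inf_\mu p(\mu)=0,\qquad \sup_\mu p(\mu)>1/2.
\end{equation}
The first condition says that stopping early saves a fixed share of the observations. The other two say that early stopping responds to the mean; every one-sided boundary satisfies them.

Estimation after deterministic trials is a classical subject, see \cite{EF90} and \cite{LH99}. Berckmoes, Ivanova and Molenberghs \cite{BIM20}, continuing \cite{MKA14} and \cite{BIM18}, take $m_i=k_in$ and stop at $m_i$ with probability $\psi(K_{m_i}/m_i^\gamma)$, for a Borel map $\psi:\R\to[0,1]$ and a shape parameter $\gamma$. Their trial is deterministic when $\psi$ is an indicator. They show that $Z$ tends to $\nu$ in total variation as $n\to\infty$, for fixed $\mu$, if $\psi$ has suitable limits and $(\gamma,\mu)\neq(1/2,0)$. They also discuss a two-stage trial, taken up earlier in \cite{BM16}, whose stopping set is a half-line and whose Kolmogorov distance from normality at $\mu=0$ is $1/8$ for every $n$.

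Since $\mu$ is unknown, one would like the convergence to be uniform in $\mu$. With randomization this is easy. One interim analysis with $\gamma=1$ and a Lipschitz map $\psi$, such as the probit rule of \cite{MKA14}, gives a uniform error $O(n^{-1/2})$ (Remark \ref{rem:random}). For the usual deterministic boundaries, non-normal limits under local alternatives are known, see e.g. \cite{TF19}. These facts leave open whether a better choice of stopping sets can restore uniformity, and at what cost. The finite-sample bounds of \cite{AB23} do not address this, as they concern the vector of estimators at the planned analyses. We will show that
\begin{equation}\label{eq:main}
\frac{c_\tau}{\log(2L)}\leq\inf_{\mathcal C(L,\tau)}D\leq\frac{C}{\log(2L)}.
\end{equation}
So, under (\ref{eq:class}), uniform accuracy $\varepsilon$ is possible without randomization, but the number of interim analyses needed is exponential in $1/\varepsilon$, however large the sample is. To our knowledge, neither a lower bound valid for all stopping sets nor a sequence of trials satisfying (\ref{eq:class}) with $D\to0$ was known.

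The upper bound amounts to imitating a randomized rule. Randomized stopping times have been approximated by non-randomized ones that depend on the path \cite{BNS19}, and by Markovian ones that are still randomized \cite{S26}. Here the rule must be both non-randomized and Markovian, and one rule must serve for all $\mu$.

Section \ref{sec:prelim} recalls the law of $Z$. Section \ref{sec:ineq} contains the inequality behind the lower bound, and section \ref{sec:coin} the construction behind the upper bound. In section \ref{sec:main} we prove (\ref{eq:main}), and show that the upper bound is reached inside the model of \cite{BIM20}. Section \ref{sec:ex} treats more familiar designs. In particular, the two-stage example mentioned above turns out to be the best trial in $\mathcal C(1,1/2)$. Section \ref{sec:conc} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

We write $\phi$ for the density of $\nu$, and $\xi$ for a random variable with law $\nu$. Norms $\|\cdot\|_q$ and inner products refer to $\nu$. Put
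\[
G_\delta f(x)=\E[f(x+\sqrt\delta\,\xi)],\qquad T_\rho f(x)=\E[f(\rho x+\sqrt{1-\rho^2}\,\xi)].
\]
The operators $T_\rho$, $0<\rho\leq1$, are contractions of $L^1(\nu)$. On $L^2(\nu)$ they are self-adjoint, with eigenvalue $\rho^m$ on the Hermite polynomial of degree $m$, and $T_\rho T_{\rho'}=T_{\rho\rho'}$.

For a deterministic trial, let
\[
s_i=\sigma/\sqrt{m_i},\qquad Y_i=\widehat\mu_{m_i}=\mu+s_iZ_i,\qquad W=Z_{L+1},\qquad E=\{N<M\}.
\]
The $Z_i$ are standard normal and form a Gaussian Markov chain, with correlations $\sqrt{m_i/m_j}$ for $i\leq j$. Read backwards, the $Y_i$ form a random walk with centred normal steps of variances $\delta_i=s_i^2-s_{i+1}^2$. Therefore the recursion
\begin{equation}\label{eq:rec}
u_1=1,\qquad g_i=1_{A_i}u_i,\qquad u_{i+1}=G_{\delta_i}(u_i-g_i)
\end{equation}
produces $u_i(x)=\PP_\mu[N\geq m_i\mid Y_i=x]$ and $g_i(x)=\PP_\mu[N=m_i\mid Y_i=x]$. Up to scaling, $u_i$ is the normal transform of \cite{BIM18}. For given $\mu$, put
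\[
f_i(z)=g_i(\mu+s_iz),\qquad F=\sum_{i=1}^Lf_i,\qquad Q=\sum_{i=1}^LT_{\sqrt{m_i/M}}\,f_i .
\]
Then $\PP_\mu[E,Z\in B]=\int_BF\,d\nu$ and $\PP_\mu[E,W\in B]=\int_BQ\,d\nu$. As $Z=W$ outside $E$, we obtain the following form of \cite[Lemma 17]{BIM18}:
\begin{equation}\label{eq:basic}
\PP_\mu[Z\in B]-\nu(B)=\PP_\mu[E,Z\in B]-\PP_\mu[E,W\in B]=\int_B(F-Q)\,d\nu .
\end{equation}
The total variation distance at $\mu$ is thus $\frac12\|F-Q\|_1$, and it is at most $p(\mu)=\int F\,d\nu$.

Applying one invertible affine map to the observations and to the stopping sets changes neither $D$ nor the range of $p$. We may therefore give $\sigma$ any convenient value. The subscript $\mu$ is dropped when $\mu$ is fixed.

\section{A fundamental inequality}\label{sec:ineq}

In this section we fix a deterministic trial with $m_L\leq\tau M$, and put
\[
\ell=1+4\lceil\log_2L\rceil,\qquad \kappa=\frac{12}{1-\sqrt\tau},\qquad a_\tau=\frac{\sqrt{1-\tau}}{32}\,e^{-2/(1-\tau)}.
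\]
The idea is that, on an early stop whose probability is small compared with $1/\ell$, the variable $Z$ mostly falls in a set of small measure, whereas $W$ cannot do so if $D$ is small. Three lemmas prepare Theorem \ref{thm:ineq}. The first combines the dyadic splitting of Rademacher and Menshov with Rota's argument \cite{R62} for the maximal inequality.

\begin{lem}\label{lem:second}
For non-negative $h_1,\ldots,h_L\in L^2(\nu)$,
\[
\E\Big[\Big(\sum_{i=1}^Lh_i(Z_i)\Big)^2\Big]\leq\ell\,\Big\|\sum_{i=1}^Lh_i\Big\|_2^2 .
\]
\end{lem}

\begin{proof}
Let $f\geq0$ be in $L^2(\nu)$, let $\beta$ be a standard Brownian motion, and consider the martingale $U_t=\E[f(\beta_1)\mid\beta_t]$, $t\leq1$. Since $\beta_t$ and $\beta_1$ have correlation $\sqrt t$, we have $\E[U_t\mid\beta_1]=T_tf(\beta_1)$. Doob's inequality then gives $\|\max_iT_{\rho_i}f\|_2\leq2\|f\|_2$ for any finitely many $\rho_i\in\,]0,1]$. Write $h_I=\sum_{i\in I}h_i$. From $\sum_{i\in I}\langle T_{\rho_i}h_i,f\rangle\leq\langle h_I,\max_iT_{\rho_i}f\rangle$ we get, by duality,
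\begin{equation}\label{eq:dual}
\Big\|\sum_{i\in I}T_{\rho_i}h_i\Big\|_2\leq2\|h_I\|_2 .
\end{equation}

Bisect $\{1,\ldots,L\}$ repeatedly, reaching singletons after $\lceil\log_2L\rceil$ rounds. For each pair $i<j$ there is exactly one block whose left half $I$ contains $i$ and whose right half $J$ contains $j$. With $k=\max I$, this block contributes
\[
2\sum_{i\in I,\,j\in J}\E[h_i(Z_i)h_j(Z_j)]
=2\Big\langle\sum_{i\in I}T_{\sqrt{m_i/m_k}}\,h_i,\sum_{j\in J}T_{\sqrt{m_k/m_j}}\,h_j\Big\rangle
\leq4\big(\|h_I\|_2^2+\|h_J\|_2^2\big),
\]
by (\ref{eq:dual}). The $h_i$ being non-negative, the blocks of one round together contribute at most $4\|\sum_ih_i\|_2^2$, and the diagonal terms at most $\|\sum_ih_i\|_2^2$.
\end{proof}

The next lemma is the only step of the lower bound that uses the absence of randomization. Its proof is the second moment method for hitting probabilities, as in \cite{BPP95}.

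\begin{lem}\label{lem:spike}
For each $\mu$, the set $B=\{F>1/(4\ell)\}$ satisfies
\[
\nu(B)\leq4\ell p(\mu)\qquad\text{and}\qquad\PP_\mu[E,Z\in B]\geq\tfrac34p(\mu).
\]
\end{lem}

\begin{proof}
The first bound is Markov's inequality. Let $H=\sum_i(f_i1_{B^c})(Z_i)$, so that $\E[H]=\int_{B^c}F\,d\nu=\PP[E,Z\notin B]$. If $H>0$, then $Y_i\in A_i$ for some $i\leq L$, and so $E$ occurs. By the Cauchy--Schwarz inequality and Lemma \ref{lem:second},
\[
\E[H]^2\leq p(\mu)\,\E[H^2]\leq p(\mu)\,\ell\int_{B^c}F^2\,d\nu\leq\tfrac14p(\mu)\,\E[H].\qedhere
\]
\end{proof}

On $E$ we can write
\begin{equation}\label{eq:WZ}
W=\sqrt{N/M}\,Z+\sqrt{1-N/M}\,\eta,\qquad N/M\leq\tau,
\end{equation}
where, given $E$, the variable $\eta$ is standard normal and independent of $(N,Z)$. We use this to show that early stopping cannot be driven by extreme values of $W$. Here it matters that $D$ is a supremum over all means.

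\begin{lem}\label{lem:tail}
Let $d>0$ and $d\geq D$. For all $\mu$, all $y\geq0$ and either sign,
\[
\PP_\mu[E,\pm W>\kappa+y]\leq(p(\mu)+d)\,e^{-y^2/2}.
\]
\end{lem}

\begin{proof}
Take $\sigma=\sqrt M$. A change of measure gives
\[
p(\mu+u)=\E_\mu[1_Ee^{uW-u^2/2}],\qquad p'(\mu)=\E_\mu[1_EW].
\]
Hence $\lambda=\sup|p'|/(p+d)$ is finite, and $p(\mu+u)\leq(p(\mu)+d)e^{\lambda|u|}$. Markov's inequality with $u=\pm y$ yields
\begin{equation}\label{eq:chernoff}
\PP_\mu[E,\pm W>\lambda+y]\leq(p(\mu)+d)\,e^{-y^2/2}.
\end{equation}
It remains to prove that $\lambda\leq\kappa$.

Suppose that $\lambda>\kappa$. Choose $\mu$ with $|p'(\mu)|\geq(\lambda-\frac12)q$, where $q=p(\mu)+d$. After a reflection we may assume $p'(\mu)>0$. Integrating (\ref{eq:chernoff}) gives $\E[1_E(W-\lambda)^+]\leq\frac32q$, so
\[
\lambda d+\E[1_E(\lambda-W)^+]=\lambda q-p'(\mu)+\E[1_E(W-\lambda)^+]\leq2q .
\]
As $\lambda>8$, it follows that $d+\PP[E,W<\lambda-8]\leq q/4$. Therefore
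\[
d\leq q/4\qquad\text{and}\qquad\PP[E,W\geq\lambda-8]\geq3q/4 .
\]
If $E$ occurs, $W\geq\lambda-8$ and $\eta\leq2$, then (\ref{eq:WZ}) and $\lambda>\kappa$ force $Z\geq(\lambda-10)/\sqrt\tau>\lambda+2$. Moreover, $\PP[E,\eta>2]\leq0.03q$. By (\ref{eq:basic}) and (\ref{eq:chernoff}),
\[
D\geq\PP[E,Z>\lambda+2]-\PP[E,W>\lambda+2]\geq(0.75-0.03-e^{-2})q>q/2\geq2d,
\]
which contradicts the choice of $d$.
\end{proof}

\begin{thm}\label{thm:ineq}
For a deterministic trial with $m_L\leq\tau M$, and for each $\mu$ with $p(\mu)\leq a_\tau/\ell$,
\[
D\geq\frac{p(\mu)}{9\kappa^2}.
\]
\end{thm}

\begin{proof}
Write $p=p(\mu)$ and suppose that $D<p/(9\kappa^2)$. Lemma \ref{lem:tail}, with $d=p$ and $y=\kappa$, and (\ref{eq:basic}) give
\[
\PP[E,|Z|>2\kappa]\leq4pe^{-\kappa^2/2}+D .
\]
Let $h(z)=\min(z^2,4\kappa^2)$. By (\ref{eq:WZ}) and (\ref{eq:basic}), respectively,
\begin{align*}
\E[1_Eh(W)]&\leq\tau\,\E[1_Eh(Z)]+p+4\kappa^2\,\PP[E,|Z|>2\kappa],\\
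\E[1_Eh(Z)]&\leq\E[1_Eh(W)]+4\kappa^2D .
\end{align*}
Since $\kappa\geq12$, these three bounds imply
\[
(1-\tau)\,\E[1_Eh(W)]\leq p+16\kappa^2e^{-\kappa^2/2}p+8\kappa^2D\leq2p .
\]
With $R=2/\sqrt{1-\tau}\leq2\kappa$, we deduce that $\PP[E,|W|>R]\leq p/2$.

By (\ref{eq:WZ}), the conditional density of $W$ given $E$ is at most $(2\pi(1-\tau))^{-1/2}$. On $[-R,R]$ this is at most $\phi/(32a_\tau)$. For the set $B$ of Lemma \ref{lem:spike} we therefore have
\[
\PP[E,W\in B]\leq\frac p2+p\,\frac{4\ell p}{32a_\tau}\leq\frac58p .
\]
As $\PP[E,Z\in B]\geq\frac34p$, equation (\ref{eq:basic}) gives $D\geq p/8$, a contradiction.
\end{proof}

\section{Imitating a randomized rule}\label{sec:coin}

Stopping with a fixed probability $t$, regardless of the data, would give $F=Q=t$. We now look for stopping sets that make $\sum_ig_i$ close to $t$ in $L^1$, working first on the circle $\T=\R/\mathbb Z$ with Lebesgue measure.

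A \emph{scheme} of length $L$ consists of Borel sets $A_1,\ldots,A_L\subset\T$ and \emph{delays} $\delta_1,\ldots,\delta_{L-1}>0$. Recursion (\ref{eq:rec}) defines functions $g_i:\T\to[0,1]$, and we call $S=\sum_ig_i$ the \emph{yield}. Since $G_\delta$ preserves integrals,
\begin{equation}\label{eq:mass}
1-\int_\T S=\int_\T(u_L-g_L)\geq0 .
\end{equation}
The first lemma says that strongly shrunken schemes act locally.

\begin{lem}\label{lem:shrink}
Let $\Omega$ be $\T$ or $\R$, and let $B_j\subset\Omega$ be finitely many disjoint Borel sets of finite measure. For each $j$, take a scheme with sets $A_i^j$ and functions $g_i^j$, the length and the delays $\delta_i$ being the same for all $j$. For $r\in\mathbb N$, let $g_{i,r}$ be obtained by running (\ref{eq:rec}) on $\Omega$ with the sets
\[
A_{i,r}=\bigcup_j\{x\in B_j:rx\in A_i^j\}
\]
and with delays $\delta_{i,r}$ such that $r^2\delta_{i,r}\to\delta_i$. Then $g_{i,r}-\sum_j1_{B_j}g_i^j(r\,\cdot)\to0$ in $L^1(\Omega)$ as $r\to\infty$.
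\end{lem}

\begin{proof}
With $w_i=1-u_i$, the recursion reads $w_1=0$, $g_i=1_{A_i}(1-w_i)$, $w_{i+1}=G_{\delta_i}(w_i+g_i)$. We prove the assertion for $w_i$ and $g_i$ together, by induction on $i$. It passes from $w_i$ to $g_i$ on multiplying by $1_{A_{i,r}}$. To pass to $w_{i+1}$, note that, for Borel $v:\T\to[0,1]$,
\[
\big\|G_{\delta_{i,r}}\big(1_{B_j}v(r\,\cdot)\big)-1_{B_j}(G_{r^2\delta_{i,r}}v)(r\,\cdot)\big\|_{L^1(\Omega)}
\leq\E\big\|1_{B_j}(\cdot+\sqrt{\delta_{i,r}}\,\xi)-1_{B_j}\big\|_{L^1(\Omega)}\to0 .
\]
Since $G_{r^2\delta_{i,r}}v\to G_{\delta_i}v$ uniformly and $G_\delta$ is a contraction of $L^1(\Omega)$, the induction is complete.
\end{proof}

Regard yields as random variables on $\T$. Call a random variable \emph{$L$-attainable} if it is a limit in law of yields of schemes of length $L$. This property is preserved by limits in law. Such a variable lies in $[0,L]$ and, by (\ref{eq:mass}), has mean at most $1$. The constant $1$ is $1$-attainable, and the empty scheme makes $0$ a $0$-attainable variable.

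\begin{lem}\label{lem:compose}
Let $S$ be $L$-attainable, let $B$ be an event, and let $V$ be $L'$-attainable and independent of $(S,1_B)$. Then $S+(1-\E[S])1_BV$ is $(L+L')$-attainable.
\end{lem}

\begin{proof}
First take two yields $S_0,V_0$ and a Borel set $B_0\subset\T$. Run the scheme of $S_0$, insert a delay $\delta$, and then run the scheme of $V_0$, shrunk by the factor $r$ and restricted to $B_0$ as in Lemma \ref{lem:shrink}. As $\delta\to\infty$, the function $u$ at the start of the second part tends uniformly to $1-\int S_0$, by (\ref{eq:mass}). The recursion is linear and continuous in its initial function. Thus, if $\delta$ and $r$ are large, Lemma \ref{lem:shrink} shows that the total yield is close in $L^1(\T)$ to
\[
S_0+\Big(1-\int S_0\Big)1_{B_0}V_0(r\,\cdot).
\]
By Fej\'er's lemma, $\int_\T f(x)v(rx)\,dx\to\int f\int v$ for bounded Borel $f$ and $v$. So $V_0(r\,\cdot)$, which has the law of $V_0$, is asymptotically independent of $(S_0,1_{B_0})$. This proves the lemma when $(S,1_B)$ and $V$ have the laws of $(S_0,1_{B_0})$ and $V_0$.

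In general, take yields $S_n\to S$ and $V_n\to V$ in law. It suffices to find $B_n\subset\T$ with $(S_n,1_{B_n})\to(S,1_B)$ in law. Partition $\R$ into short intervals $I$ whose endpoints are not atoms of $S$. Let $B_n$ occupy the proportion $\PP[B\mid S\in I]$ of $\{S_n\in I\}$, or any proportion if $\PP[S\in I]=0$. Letting the mesh tend to $0$ slowly enough gives the required sets.
\end{proof}

We next build a yield that is small and not too concentrated. The construction is of Cantor type. It is analogous to Garnett's set of positive length and zero analytic capacity \cite{G70}, and to its versions for a fractional heat equation, see \cite{H23}.

\begin{lem}\label{lem:cantor}
For each $k\geq0$ there is a $2^k$-attainable $V_k$, with values in $[0,1]$ and mean $q_k$, such that
\[
\frac3{k+3}\leq q_k\leq\frac4{k+4}\qquad\text{and}\qquad\E[V_k^2]\leq\frac32q_k^2 .
\]
\end{lem}

\begin{proof}
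Let $V_0=1$. Given $V_k$, take an event $B$ of probability $1/2$ and copies $V,V'$ of $V_k$, all independent. By Lemma \ref{lem:compose}, $1_BV$ is $2^k$-attainable, and then
\[
V_{k+1}=1_BV+(1-q_k/2)1_{B^c}V'
\]
is $2^{k+1}$-attainable. We have $q_{k+1}=q_k(1-q_k/4)$. Hence $1/q_{k+1}-1/q_k=1/(4-q_k)$ lies in $[1/4,1/3]$, which gives the bounds on $q_k$. In passing from $k$ to $k+1$, the ratio $\E[V_k^2]/q_k^2$ is multiplied by
\[
\frac{1+(1-q_k/2)^2}{2(1-q_k/4)^2}=1+\Big(\frac{q_k}{4-q_k}\Big)^2\leq1+\frac1{(k+3)^2}.
\]
Finally, $\prod_{j\geq3}(1+j^{-2})\leq\prod_{j\geq3}(1-j^{-2})^{-1}=3/2$.
\end{proof}

Adding independent copies of $V_k$ would approximate a constant with an error of order $k^{-1/2}$. We reach the order $k^{-1}$ by adding each copy only where the target has not yet been met. The error is then an overshoot, which we bound in the spirit of Lorden's inequality \cite{L70}.

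\begin{thm}\label{thm:flat}
For all integers $k\geq1$ and all $t\in[0,1]$, there is a scheme of length $k^42^k$ whose sets have measure at most $1/k$ and whose yield satisfies $\int_\T|S-t|<50/k$.
\end{thm}

\begin{proof}
Let $V,V^{(1)},V^{(2)},\ldots$ be independent copies of $V_k$, and put $q=q_k$ and $J=k^3$. Define
\[
S_0=0,\qquad S_j=S_{j-1}+c_j1_{\{S_{j-1}<t\}}V^{(j)},\qquad c_j=1-\E[S_{j-1}]\qquad(1\leq j\leq J).
\]
By Lemma \ref{lem:compose}, $S_j$ is $j2^k$-attainable. In particular, $0\leq c_j\leq1$.

Put $\omega=3q/2$ and $I_m=[t-(m+1)\omega,\,t-m\omega[$ for $m\geq0$. All steps that start in $I_m$, except the last one, also end there. Hence
\[
\sum_j1_{\{S_{j-1}\in I_m\}}\,c_j\min(V^{(j)},\omega)\leq2\omega .
\]
Since $\E[\min(V,\omega)]\geq q-\E[V^2]/(4\omega)\geq3q/4$, taking expectations gives $\sum_jc_j\PP[S_{j-1}\in I_m]\leq4$. A step $j$ that starts in $I_m$ passes $t$ by at most $c_j(V^{(j)}-m\omega)^+$, and the sequence is constant once it has reached $t$. Therefore
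\begin{equation}\label{eq:over}
\E[(S_J-t)^+]\leq4\sum_{m\geq0}\E[(V-m\omega)^+]\leq4\Big(q+\frac{\E[V^2]}{2\omega}\Big)\leq6q<\frac{24}k .
\end{equation}

On the other hand, $q\sum_jc_j\PP[S_{j-1}<t]=\E[S_J]\leq1$. As the $S_j$ increase, this gives
\[
(1-\E[S_J])\,\PP[S_J<t]\leq\frac1{Jq}\leq\frac4{k^2}.
\]
Each factor on the left is at least $t-\E[S_J]$, so $t-\E[S_J]\leq2/k$. Together with (\ref{eq:over}),
\[
\E|S_J-t|=t-\E[S_J]+2\,\E[(S_J-t)^+]<50/k .
\]
The same strict inequality then holds for the yield of some scheme of length $k^32^k$.

Finally, split each set of this scheme into $k$ disjoint pieces of measure at most $1/k$, to be used one after another with a delay $\varepsilon$ in between. As $\varepsilon\to0$, we have $G_\varepsilon f\to f$ in $L^1(\T)$ for every integrable $f$, so the new yield tends to the old one in $L^1(\T)$. Any small enough $\varepsilon$ gives the required scheme.
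\end{proof}

\section{The main result}\label{sec:main}

\begin{thm}\label{thm:main}
There are an absolute constant $C$ and, for each $\tau\in\,]0,1[$, a constant $c_\tau>0$, such that the following holds for every $L\geq1$.
\begin{itemize}
\item[(A)] Every trial in $\mathcal C(L,\tau)$ has $D\geq c_\tau/\log(2L)$.
\item[(B)] There are integers $0<k_1<\cdots<k_{L+1}$ and a bounded Borel set $A$ with the following property. For every $n\geq1$, the trial with $m_i=k_in$ that stops as soon as $K_{m_i}/\sqrt{m_i}\in\sigma A$ belongs to $\mathcal C(L,\tau)$ and has $D\leq C/\log(2L)$.
\end{itemize}
\end{thm}

The trial in (B) belongs to the model of \cite{BIM20}, with $\psi=1_{\sigma A}$ and the Pocock shape $\gamma=1/2$.

\begin{rem}\label{rem:random}
Part (A) fails for randomized rules. Let $L=1$ and stop with probability $\psi(\widehat\mu_{m_1})$, where $\psi$ has Lipschitz constant $\Lambda$. Then (\ref{eq:basic}) holds with $F(z)=\psi(\mu+s_1z)$, and for all $\mu$,
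\[
\tfrac12\|F-Q\|_1\leq\|F-\psi(\mu)\|_1\leq\Lambda\sigma/\sqrt{m_1}.
\]
Part (A) also fails for rules that may use the individual observations, since $X_1-X_2$ is independent of $(K_m)_{m\geq2}$ and can supply the randomization.
\end{rem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(A) The map $p$ is continuous, so by (\ref{eq:class}) it takes the value $a_\tau/\ell$. Theorem \ref{thm:ineq} gives $D\geq a_\tau/(9\kappa^2\ell)$, and $\ell\leq5\log_2(2L)$.

(B) Let $k$ be the largest integer with $2k^52^k\leq L$, so that $k\sim\log_2L$ as $L\to\infty$. For the finitely many $L$ with $k\leq108$, we take $A=[-1,1]$ and any schedule with $m_L\leq\tau M$, and use $D\leq1$. Assume now that $k>108$. We will obtain $D\leq54/k$.

\emph{Step 1: a trial with separate stopping sets.} For integers $|j|<k$, let $B_j=[j,j+1[$ and $t_j=1-|j|/k$. The staircase $\chi=\sum_jt_j1_{B_j}$ satisfies
\begin{equation}\label{eq:stair}
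|\chi(x)-\chi(y)|\leq(1+|x-y|)/k .
\end{equation}
For each $j$, take the scheme of Theorem \ref{thm:flat} with $t=t_j$, and call its yield $S^j$. Place these $2k-1$ schemes on disjoint blocks of consecutive indices in $\{1,\ldots,L\}$, and extend each by empty sets outside its own block. This does not alter the yields, and it allows us to give all schemes the same delays $\delta_1,\ldots,\delta_{L-1}$.

Fix $\rho>0$ with $\rho^2\leq\tau$ rational. For each $r\in\mathbb N$, choose
\[
s_1>\cdots>s_L=1>s_{L+1}=\rho
\]
with rational squares, in such a way that $r^2(s_i^2-s_{i+1}^2)\to\delta_i$ for $i<L$. We also require the $L(L-1)$ ratios $s_i/s_l$, with $i,l\leq L$ and $i\neq l$, to be distinct. This excludes only the zeros of finitely many non-zero polynomials in $s_1^2,\ldots,s_{L-1}^2$, so it can be arranged. Take integers $m_i$ proportional to $s_i^{-2}$, normalize $\sigma=\sqrt{m_L}$, and use the stopping sets $A_{i,r}\subset\R$ of Lemma \ref{lem:shrink}.

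\emph{Step 2: its distance from normality.} In this step $r\to\infty$, and every $o(1)$ is uniform in $\mu$. For an interval $I\subset\R$, a function $v\in L^1(\T)$, and real numbers $x$ and $r'>0$,
\begin{equation}\label{eq:equi}
\Big|\int_Iv(x+r'z)\,\nu(dz)-\nu(I)\int_\T v\Big|\leq\frac1{r'}\int_\T|v| .
\end{equation}
This follows by partial integration, because $v-\int_\T v$ has a periodic primitive bounded by $\int_\T|v|$, and $1_I\phi$ has total variation below $1$.

We claim that, in $L^1(\nu)$,
\begin{equation}\label{eq:fi}
f_i(z)=\sum_j1_{B_j}(\mu+z)\,g_i^j\big(r(\mu+z)\big)+o(1).
\end{equation}
Lemma \ref{lem:shrink} gives this with $\mu+s_iz$ in place of $\mu+z$. Since $s_i-1=O(r^{-2})$, replacing $s_i$ by $1$ in the indicators of the intervals $B_j$ costs $o(1)$. The argument of $g_i^j$ changes by $O(|z|/r)$, which costs $o(1)$ if $g_i^j$ is continuous. In general, approximate $g_i^j$ in $L^1(\T)$ by a continuous function, and control the two approximation errors by (\ref{eq:equi}) with $r'=r$ and $r'=rs_i$. This proves (\ref{eq:fi}).

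Summing over $i$ and applying (\ref{eq:equi}) to $v=|S^j-t_j|$, we get $\|F-\chi(\mu+\cdot)\|_1\leq50/k+o(1)$. By (\ref{eq:stair}),
\begin{equation}\label{eq:Fflat}
\|F-\chi(\mu)\|_1\leq52/k+o(1).
\end{equation}
Next, $\sqrt{m_i/M}=\rho/s_i\to\rho<1$, so $T_{\rho/s_i}\to T_\rho$ in operator norm on $L^2(\nu)$. As $0\leq f_i\leq1$, this gives $\|Q-T_\rho F\|_1=o(1)$. Since $T_\rho$ is a contraction that fixes constants, (\ref{eq:Fflat}) also holds with $Q$ in place of $F$.

We can now fix $r$ so large that, writing $A_i=A_{i,r}$,
\begin{equation}\label{eq:three}
D\leq\frac{53}k,\qquad p(0)\geq1-\frac{53}k,\qquad\sup_\mu\PP_\mu[Y_i\in A_i]\leq\frac2k\quad(i\leq L).
\end{equation}
The last bound follows from (\ref{eq:equi}), because at each index at most one scheme has a non-empty set, and that set has measure at most $1/k$.

\emph{Step 3: a single stopping set.} Keep the sample sizes and, for large $b$, put
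\[
A=\bigcup_{l=1}^L\frac{b+A_l}{s_l}.
\]
Consider the trial that stops as soon as $Y_i/s_i=K_{m_i}/(\sigma\sqrt{m_i})$ lies in $A$. Its $i$th stopping set is the union over $l$ of the pieces $(s_i/s_l)(b+A_l)$. Each piece lies within a distance of its centre $bs_i/s_l$ that is bounded independently of $b$. The pieces with $l=i$ all have centre $b$. By the choice of the $s_i$, every other piece has a centre of its own. The distances between different centres tend to infinity with $b$.

Given $\mu$, keep only the pieces belonging to one centre nearest to $\mu$. As $b\to\infty$, the probability that this changes $N$ tends to $0$, uniformly in $\mu$. If that centre is $b$, what remains is the trial of (\ref{eq:three}), translated by $b$. Otherwise a single piece remains, and the probability of early stopping is
\[
\PP\big[\mu s_l/s_i-b+s_l\xi\in A_l\big]\leq2/k ,
\]
which also bounds the distance from normality. So, for large $b$, the new trial has $D\leq54/k$ and $p(b)\geq1-54/k>1/2$. Since $A$ is bounded, $\inf p=0$.

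For the rule $K_{m_i}/(\sigma\sqrt{m_i})\in A$, changing $\sigma$ or multiplying all sample sizes by $n$ merely rescales $\mu$. This proves (B).
\end{proof}

\begin{cor}
Fix $\tau\in\,]0,1[$ and positive integers $L_n$. There are trials in $\mathcal C(L_n,\tau)$ along which $Z$ tends to $N(0,1)$ in total variation, uniformly in $\mu$, if and only if $L_n\to\infty$. Moreover, every trial in $\bigcup_L\mathcal C(L,\tau)$ has $D\geq c_\tau/\log(2M)$.
\end{cor}

\begin{proof}
Apply Theorem \ref{thm:main}, and note that $L<M$.
\end{proof}

\section{Some examples}\label{sec:ex}

The trial in Theorem \ref{thm:main} (B) has finely divided stopping sets and tightly clustered analyses. We now compute the optimum for $L=1$, and show that further analyses do not drive $D$ to zero in two familiar kinds of design.

\begin{ex}[One interim analysis]\label{ex:one}
We claim that
\[
\inf_{\mathcal C(1,\tau)}D=\frac{\arccos\sqrt\tau}{2\pi}.
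\]
Let $\rho=\sqrt{m_1/M}$ and $B=(A_1-\mu)/s_1$. By (\ref{eq:basic}), the distance at $\mu$ is
\[
\tfrac12\|1_B-T_\rho1_B\|_1=\PP[Z_1\in B,\,Z_2\notin B].
\]
Borell's theorem \cite{B85} states that, for a positively correlated standard normal pair, half-lines minimize this probability among sets of given Gaussian measure. Choosing $\mu$ with $\nu(B)=p(\mu)=1/2$, we get
\[
D\geq\PP[Z_1\geq0>Z_2]=\frac{\arccos\rho}{2\pi}.
\]
If $A_1$ is a half-line, equality holds. Indeed, conditioning on $Z_1-Z_2$, which is independent of $Z_1+Z_2$, shows that $\PP[Z_1\geq c>Z_2]$ is largest at $c=0$. This proves the claim.

For $\tau=1/2$ the value is $1/8$. So the half-line trial of \cite{BM16} and \cite[section 5]{BIM20}, given there as a case of non-convergence, minimizes $D$ over $\mathcal C(1,1/2)$.
\end{ex}

\begin{ex}[One-sided boundaries]\label{ex:sided}
Fix any schedule and let $A_i=[b_i,\infty[$ with $b_i\in\R$. Then
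\begin{equation}\label{eq:sided}
\inf_{b_1,\ldots,b_L}D=\frac1{2\pi}\max_{j\leq L}\,\arccos\sqrt{m_j/m_{j+1}} .
\end{equation}

To see this, let $Z^{(i)}$ be the standardized sample mean at time $\min(N,m_i)$, and let $h=1_{[0,\infty[}$. By (\ref{eq:rec}), the map $v_i(z)=(u_i-g_i)(\mu+s_iz)$ is non-increasing. Since $(Z_i,Z_{i+1})$ is exchangeable,
\begin{align*}
\E[h(Z^{(i+1)})-h(Z^{(i)})]&=\E[v_i(Z_i)(h(Z_{i+1})-h(Z_i))]\\
&=\tfrac12\E[(v_i(Z_i)-v_i(Z_{i+1}))(h(Z_{i+1})-h(Z_i))]\geq0 .
\end{align*}
Fix $j$, and take $\mu=b_l=\min_{i\leq j}b_i$ with $l\leq j$. A stop at one of the first $j$ analyses then gives $Z\geq0$. Hence
\[
\PP[Z<0]\leq\PP[Z^{(j+1)}<0]\leq\PP[Z_l<0,\,Z_{j+1}<0]\leq\frac12-\frac{\arccos\sqrt{m_j/m_{j+1}}}{2\pi},
\]
which proves the lower bound in (\ref{eq:sided}). For the upper bound, let all differences $b_i-b_{i+1}$ tend to $+\infty$. If $b_j$ is the boundary nearest to $\mu$, the trial agrees with the two-stage trial given by $m_j$, $m_{j+1}$ and $A_j$, with probability tending to $1$ uniformly in $\mu$. Now use Example \ref{ex:one}.

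Thus one-sided boundaries in $\mathcal C(L,\tau)$ never improve on the optimum for $L=1$. On the other hand, a nearly geometric schedule with $M=2m_1$ makes (\ref{eq:sided}) of order $L^{-1/2}$. So Theorem \ref{thm:main} (A) becomes false if $m_L\leq\tau M$ is weakened to $m_1\leq\tau M$.
\end{ex}

\begin{ex}[A gap after the first analysis]\label{ex:first}
Suppose that $m_1\leq\tau m_2$, as happens with $\tau=1/2$ for groups of equal size, and that $\PP_\mu[N=m_1]=1/2$ for some $\mu$. We do not assume (\ref{eq:class}), so two-sided rules are allowed. Then $D\geq c'_\tau>0$, for every $L$ and all Borel stopping sets.

Indeed, normalize so that $s_1=1$ and $\nu(A_1)=1/2$, and put $U=\mu+Z$. On $\{N=m_1\}$ we have $U=Y_1\in A_1$. The test set $A_1-\mu$ therefore gives
\[
D\geq\PP_\mu[U\in A_1]-\PP_\mu[Y_1\in A_1]=\PP_\mu[N>m_1,\,U\in A_1].
\]
We average over $\mu$, a device familiar from \cite{W92}, and give $\mu$ the law $\nu$. Let $s=\sqrt{m_1/N}$. Given the data collected in the trial, $\mu$ is normal with mean $\widetilde\mu=\widehat\mu_N/(1+s^2)$ and variance $s^2/(1+s^2)$. Hence $U$ is conditionally normal with mean $(1+s)\widetilde\mu$ and variance $(1-s)^2/(1+s^2)$.

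Now $\E[\widetilde\mu^2]\leq1$, so $\PP[|\widetilde\mu|>2]\leq1/4$. Also, $Y_1$ has law $N(0,2)$, whose density is at least $\phi/\sqrt2$, so $\PP[N>m_1]>0.35$. With probability at least $0.1$, therefore, $N>m_1$ and the conditional law of $U$ has its mean in $[-4,4]$ and its variance in $[(1-\sqrt\tau)^2/2,1]$. On $[-1,1]$, all such normal densities are bounded below by a positive constant depending only on $\tau$. Since $\nu(A_1\cap[-1,1])>0.18$, the claim follows.
\end{ex}

\section{Concluding remarks}\label{sec:conc}

For deterministic trials satisfying (\ref{eq:class}), the pointwise limit theorem of \cite{BIM20} has no uniform version with a fixed number of interim analyses, whatever the stopping sets. A uniform version exists when that number grows, and the best error has order $1/\log L$.

Theorem \ref{thm:main} determines an order only. The constant $c_\tau$ given by the proof is small, and the trial in part (B), whose sample size we have not bounded, is not proposed for practical use. The lower bound concerns total variation, the distance used in \cite{BIM20}. It does not by itself bound the coverage error of a particular confidence interval.

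Two questions are left open. The first is the order of the optimum when $\inf p$ is a fixed positive number, as in a two-sided test; Theorem \ref{thm:ineq} then gives nothing for large $L$. The second is the order when the gap $m_j\leq\tau m_{j+1}$ lies in the middle of the schedule, between the situations of Theorem \ref{thm:main} and Example \ref{ex:first}.

\end{document}
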